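\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Err}{\mathcal E}

\title{Continual Release of Spectral Statistics\\ with Differential Privacy: The Exact Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the error exponent of private continual release for every Lipschitz spectral statistic $\tr h(S)$ of a running second-moment matrix $S$. Uniformly over the dimension and scale of the data, the optimal additive error for $m$ releases grows in $m$ with exponent exactly $\frac12-\frac{\omega}{\pi}$. Here $\omega\le\pi/2$ is the supremum of the half-angles of the complex sectors on which $h'$ is bounded and holomorphic. Subpolynomial error is therefore possible precisely when these sectors fill the right half-plane. Log-determinants, effective dimensions and heat traces admit polylogarithmic error, while even simple rational statistics require polynomial error, and every exponent in $[0,\frac12]$ occurs. The upper bound is attained by an unbiased Gaussian mechanism, and the lower bound holds for all $(\epsilon,\delta)$-private mechanisms.
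\end{abstract}

\section{Introduction}

A second-moment matrix $S=\sum_i x_ix_i^\top$ is usually computed in order to evaluate something nonlinear. Often this is a \emph{spectral statistic}
\[
\tr h(S)=\sum_i h(\lambda_i(S)).
\]
Examples are the log-determinant in a Gaussian likelihood, the effective dimension in ridge regression, the penalized explained variance in PCA, and the heat trace of a graph. Additive accuracy matters for these quantities: in high dimension their size is proportional to the dimension, while their sampling fluctuations can be of constant order~\cite{BS}.

Under \emph{differential privacy} (DP), releasing such a statistic once is easy. If $h$ is Lipschitz and the vectors are bounded, noise of constant size suffices in every dimension. In the \emph{continual release} setting~\cite{DNPR,CSS}, the statistic must be published $m$ times while the data accumulate, and there are two general approaches. One is to recompute it each time, which costs a factor $\sqrt m$. The other is to release the matrix itself, for example by the Joint Moment Estimation (JME) method of Kalinin, Upadhyay and Lampert~\cite{KUL}, and to post-process it. This has trivial error when the dimension is large.

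For the square of a single observation, \cite{KUL} showed that privatizing a nonlinear quantity directly can be better than post-processing. We ask how far this extends to nonlinear functions of the accumulated matrix.

In this work, we answer the question for all Lipschitz spectral statistics. Let $\omega(h)\in[0,\pi/2]$ be the angle up to which $h'$ extends, as a bounded holomorphic function, to both sides of the positive axis. We prove that the optimal dimension-free error has exponent
\begin{equation}\label{eq:main}
\gamma(h)=\frac12-\frac{\omega(h)}{\pi}
\end{equation}
in the number of releases. Table~\ref{tab} gives examples.

Smoothness on the real line is thus not enough, although all eigenvalues are real. The statistic $\tr S^2(I+S^2)^{-1}$ has exponent $0$, whereas $\tr S^3(I+S^3)^{-1}$ has exponent $1/6$. If $h$ is infinitely differentiable but not analytic, the exponent of recomputation cannot be improved. The cause is that successive matrices do not commute: for diagonal matrices, every entry of Table~\ref{tab} can be released with logarithmic error.

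\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
statistic & $h(\lambda)$ & $\omega(h)$ & $\gamma(h)$\\
\midrule
log-determinant & $\ln(1+\lambda)$ & $\pi/2$ & $0$\\
effective dimension & $\lambda/(1+\lambda)$ & $\pi/2$ & $0$\\
heat trace & $1-e^{-\lambda}$ & $\pi/2$ & $0$\\
Gaussian filter & $1-e^{-\lambda^2}$ & $\pi/4$ & $1/4$\\
soft rank, $\nu\ge2$ & $\lambda^\nu/(1+\lambda^\nu)$ & $\pi/\nu$ & $1/2-1/\nu$\\
penalized explained variance & $\max(\lambda-1,0)$ & $0$ & $1/2$\\
\bottomrule
\end{tabular}
\caption{Optimal error exponents. The first three rows have polylogarithmic error.}\label{tab}
\end{table}

\section{Background}

A stream consists of vectors $x_1,\dots,x_n\in\R^d$ with $\|x_i\|\le\zeta$. Two streams are neighbors if they differ in one vector. We fix $\epsilon>0$ and $0<\delta<1$. We write $\sigma_{\epsilon,\delta}$ for the standard deviation that makes the Gaussian mechanism $(\epsilon,\delta)$-DP at $\ell_2$-sensitivity one.

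Throughout, $h:[0,\infty)\to\R$ is Lipschitz and $h(0)=0$. Given public release times $t_1<\dots<t_m\le n$, the task is to estimate
\[
f_j=\tr h(S_j),\qquad S_j=\sum_{i\le t_j}x_ix_i^\top ,
\]
at time $t_j$. The \emph{error} of a mechanism is the supremum of $(\E(\widehat f_j-f_j)^2)^{1/2}$ over streams and $j$.

Let $\zeta^2\Err_\zeta(m,n)$ be the infimum of the errors of $(\epsilon,\delta)$-DP mechanisms, in the worst case over $d$ and over all choices of at most $m$ release times. Put
\[
\Err(m,n)=\sup_{\zeta>0}\Err_\zeta(m,n).
\]
The supremum over $\zeta$ makes the problem independent of how $S$ is normalized. Both quantities are nondecreasing in $m$ and, by padding with zeros, in $n$. The \emph{error exponent} is
\[
\gamma(h)=\inf\{\gamma\ge0:\ \Err(m,n)=O(m^\gamma n^\eta)\text{ for every }\eta>0\}.
\]

Let $\Sigma_\omega=\{z\ne0:|\arg z|<\omega\}$. For $0<\omega\le\pi/2$, we call $h$ \emph{$(\omega,M)$-sectorial} if $h'$ agrees almost everywhere on $(0,\infty)$ with a holomorphic function on $\Sigma_\omega$ that is bounded by $M$. For $\omega=0$ the term just means $\Lip(h)\le M$. The \emph{angle} $\omega(h)$ is the supremum of the $\omega\in[0,\pi/2]$ for which $h$ is $(\omega,M)$-sectorial with some finite $M$.

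A \emph{chain} is a sequence of positive semidefinite matrices that increases in the semidefinite order. The \emph{influence} of $x$ at $S$ is
\[
J(S,x)=\tr h(S+xx^\top)-\tr h(S).
\]
Adding $xx^\top$ lowers no eigenvalue and raises their sum by $\|x\|^2$. Hence $|J(S,x)|\le\Lip(h)\|x\|^2$.

\section{Direct Spectral Estimation (DSE)}

Algorithm~\ref{alg} evaluates the statistic on the exact matrix and applies the binary tree mechanism to its differences. This construction is standard~\cite{Song,FHO}. What is new is the amount of noise that it needs, and the fact that no other mechanism has a better exponent.

\begin{algorithm}[h]
\caption{Direct Spectral Estimation (DSE)}\label{alg}
\begin{algorithmic}
\Require stream with $\|x_i\|\le\zeta$, times $t_1,\dots,t_m$, an $(\omega,M)$-sectorial $h$, privacy parameters
\State $V\gets5M\zeta^2(1+\ln n)(2+\ln m)\,m^{1/2-\omega/\pi}$
\State $L\gets1+\lfloor\log_2m\rfloor$, \quad $f_0\gets0$
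\For{$j=1,\dots,m$}
\State $f_j\gets\tr h(S_j)$
\For{each dyadic interval $I=(i,j]$ ending at $j$}
\State $\widehat D_I\gets f_j-f_i+\mathcal N(0,\,4LV^2\sigma_{\epsilon,\delta}^2)$
\EndFor
\State \textbf{yield} $\widehat f_j=\sum_I\widehat D_I$, summed over the binary decomposition of $(0,j]$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Properties of DSE.}

\begin{theorem}[Privacy and utility of DSE]\label{thm:upper}
Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP. Its estimates are unbiased, with Gaussian noise of standard deviation at most
\[
2LV\sigma_{\epsilon,\delta}
=O\big(\sigma_{\epsilon,\delta}M\zeta^2\,m^{1/2-\omega/\pi}\log^3(2n)\big).
\]
\end{theorem}

\begin{theorem}[Accuracy forces analyticity]\label{thm:lower}
Let $\gamma,\eta\ge0$, and suppose that $\Err(m,n)=O(m^\gamma n^\eta)$. Then
\[
\omega(h)\ge\pi\big(\tfrac12-\gamma-5\eta\big).
\]
This holds even if mechanisms may read the whole stream before answering.
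\end{theorem}

\begin{corollary}[The exact exponent]\label{cor}
Equation~\eqref{eq:main} holds for every Lipschitz $h$. If a release is required after every vector, then
\[
\frac{\gamma(h)}5\le\limsup_{n\to\infty}\frac{\log(1+\Err(n,n))}{\log n}\le\frac{\gamma(h)}{1+\gamma(h)}.
\]
In particular, error $n^{o(1)}$ is possible if and only if $\omega(h)=\pi/2$.
\end{corollary}

\begin{proof}
For~\eqref{eq:main}, let $\omega\to\omega(h)$ in Theorem~\ref{thm:upper} and $\eta\to0$ in Theorem~\ref{thm:lower}. The left inequality is Theorem~\ref{thm:lower} with $\gamma=0$, because $\Err(m,n)\le\Err(n,n)$. For the right one, use $m\approx n^{1/(1+\gamma(h))}$ equally spaced releases and repeat the last output in between. This adds error $O(\zeta^2n/m)$.
\end{proof}

We outline the two main arguments here. Appendix~\ref{app:main} contains the complete proofs.

\begin{proof}[Proof sketch of Theorem~\ref{thm:upper}]
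The sensitivity of a level of the tree is controlled by the squared increments of one vector's influence. The required estimate is the following.

\begin{lemma}[Variation of the influence]\label{lem:var}
Let $h$ be $(\omega,M)$-sectorial and $k\le m\le n$. Let $S_0,\dots,S_k$ be a chain, $\|x\|\le\zeta$, and $\|S_k+xx^\top\|\le n\zeta^2$. Then
\[
\Big(\sum_{t=1}^k|J(S_t,x)-J(S_{t-1},x)|^2\Big)^{1/2}
\le4M\zeta^2(1+\ln n)(2+\ln m)\,m^{1/2-\omega/\pi}.
\]
\end{lemma}

Cauchy's formula reduces the lemma to the sequences $z\,x^\top(z-S_t)^{-1}x$. For negative $z$ they are monotone, so their increments are bounded in $\ell_1$. Near the positive axis only an $\ell_\infty$ bound remains. Interpolating in the argument of $z$ gives an $\ell_p$ bound with $1/p\approx\arg(z)/\pi$. The value $p=2$, which the Gaussian mechanism needs, is reached on the imaginary axis.
\end{proof}

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
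Suppose the influence oscillates $k$ times with amplitude $A$ along a chain. Running independently delayed copies of the chain in orthogonal subspaces simulates $k$ subset-sum queries, which forces error about $A\sqrt k$.

We construct such chains from a positive commutator studied by Kato~\cite{Kato}. Their amplitude dominates the Fourier components of $h'$ at frequency about $\ln k$, in a variable close to $(\ln\lambda)/\pi$. Small error therefore forces exponential decay of these components. This gives analyticity in a strip, which corresponds to a sector in $\lambda$.
\end{proof}

The proof of Theorem~\ref{thm:lower} lets $\zeta$ depend on $m$. This is unnecessary when the angle is determined by a non-real singularity, as for the soft ranks in Table~\ref{tab}.

\begin{proposition}[Fixed norm bound]\label{prop:fixed}
Suppose $\omega(h)>0$ and $\Err_\zeta(m,n)=O(m^\gamma n^\eta)$ for one fixed $\zeta$, where $\gamma,\eta\ge0$ and $\gamma+5\eta<\frac12$. Then $h'$ extends holomorphically to $\Sigma_{\pi(1/2-\gamma-5\eta)}$.
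\end{proposition}

\subsection{Comparison with alternative techniques}

\paragraph{Recomputation.}
Adding independent noise at each release gives error $O(\sigma_{\epsilon,\delta}\Lip(h)\zeta^2\sqrt m)$. By Corollary~\ref{cor}, this exponent is optimal exactly when $\omega(h)=0$.

\paragraph{Post-processing.}
No debiasing of the output of JME yields a nontrivial dimension-free guarantee.

\begin{proposition}[DSE vs post-processing]\label{prop:pp}
Fix $n$, $\zeta$ and the parameters of JME. Every estimator of $\tr h(\sum_{i\le n}x_ix_i^\top)$ computed from its output has error at least $(\frac12-o(1))\,n|h(\zeta^2)|$ as $d\to\infty$.
\end{proposition}

\paragraph{Diagonal moments.}
In~\cite{KUL}, keeping only the diagonal of the second moment leaves the joint sensitivity unchanged. Here it removes the whole polynomial cost. The influence of $x$ on $\sum_ih(S_{ii})$ is $\sum_i\int_0^{x_i^2}h'(S_{ii}+u)\,du$. Its total variation along a chain is at most $\zeta^2$ times that of $h'$. Thus the tree has error $O(\zeta^2\log(2m))$ whenever $h'$ has bounded variation, which holds for all of Table~\ref{tab}.

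\section{Applications}

\paragraph{Gaussian models and preconditioners.}
For $h(\lambda)=\ln(1+\lambda)$, the influence is $\ln(1+x^\top(I+S)^{-1}x)$. It decreases along chains, which is the classical submodularity of the log-determinant, so $V=2\zeta^2$ already suffices. Theorem~\ref{thm:upper} extends polylogarithmic error to all $h$ with a bounded holomorphic derivative on the right half-plane, with no monotonicity of the influence required.

For the precision matrix $(I+S)^{-1}$ and the full-matrix preconditioner $(I+S)^{-1/2}$, one can release the entire matrix.

\begin{proposition}[Matrix-valued release]\label{prop:matrix}
Let $\phi(\lambda)=\int_0^\infty(\lambda+u)^{-1}d\mu(u)$ for a nonnegative measure $\mu$, with $\phi(0)$ and $\phi'(0)$ finite. Run Algorithm~\ref{alg} on the matrices $\phi(S_j)-\phi(0)I$, with independent noise in each entry and $V=3|\phi'(0)|\zeta^2$. The result is $(\epsilon,\delta)$-DP and unbiased, with error at most $2LV\sigma_{\epsilon,\delta}$ per entry.
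\end{proposition}

\paragraph{Growing graphs.}
An edge $\{u,v\}$ contributes $x=e_u-e_v$, and $S$ is the graph Laplacian. The function $h(\lambda)=1-e^{-\tau\lambda}$ is $(\pi/2,\tau)$-sectorial. Hence the heat trace $\tr e^{-\tau S}$ can be released after each of $n$ edge insertions with error $O(\sigma_{\epsilon,\delta}\tau\log^3(2n))$. There is no dependence on the degrees or on the number of vertices.

\paragraph{Principal component analysis.}
The maximum of $\tr(\Pi S)-\operatorname{rank}\Pi$ over orthogonal projections $\Pi$ is the last statistic in Table~\ref{tab}, so its exponent is $1/2$. Rounding the corner of $h$ on a bounded interval does not help, since the result is not analytic. Replacing it by the softplus $\ln(1+e^{\lambda-1})-\ln(1+e^{-1})$ does help. The poles of the derivative with the smallest argument are $1\pm i\pi$, so the exponent becomes $\frac12-\frac{\arctan\pi}{\pi}\approx0.098$.

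\section{Related works}

Continual release and the tree mechanism are due to Dwork et al.~\cite{DNPR} and Chan et al.~\cite{CSS}. Song et al.~\cite{Song} and Fichtenberger et al.~\cite{FHO} applied counting mechanisms to the differences of nonlinear graph statistics. Jain et al.~\cite{JKRSS} used an $\ell_2$ analysis of the tree for distinct elements, in terms of how often one item's contribution changes. Our upper bound follows these templates and supplies the variation estimate for matrices.

Jain et al.~\cite{JRSS} proved the first polynomial gap between batch and continual release, by embedding many batch queries in one stream. We use that strategy together with the reconstruction attack of Dinur and Nissim~\cite{DN}, in the Hadamard form of Dwork and Yekhanin~\cite{DY}.

For second moments, \cite{UU,KUL} release the running matrix, with norm error that grows with the dimension. Amin et al.~\cite{Amin} use the dimension-free sensitivity of the eigenvalues for a single release. Monotone statistics can be tracked up to a multiplicative factor~\cite{DNPR,FHO}, and a recent framework of Gogate et al.~\cite{GTZ} approximates the low-rank reconstruction loss under continual release. Our guarantees are purely additive. We know of no earlier characterization of the additive error for spectral statistics.

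The analytic tools are classical. Interpolation in the angle goes back to Stein~\cite{Stein}. Positive commutators of functions of position and momentum were studied by Howland~\cite{Howland} and Kato~\cite{Kato}. Our theorem resembles that of L\"owner~\cite{Loewner}, in which monotonicity along all chains forces analytic continuation to the cut plane.

\section{Summary and Discussion}

We showed that a single angle determines the error exponent of every Lipschitz spectral statistic, and that direct privatization with the tree mechanism attains it.

The exponent is exact in the number of releases. As its definition indicates, the lower bound is asserted for infinitely many $m$, and it uses dimension and stream length polynomial in $m$. When every vector is followed by a release, Corollary~\ref{cor} locates the boundary between subpolynomial and polynomial error, but does not give the exponent in $n$. That exponent remains open, as do the analogous questions for pure DP and for individual eigenvalues.

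\appendix
\section{Proofs of the main theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:upper} and Lemma~\ref{lem:var}}

Put $\ell=2+\ln m$ and $\theta_0=\pi/\ell$, so that $m^{\theta_0/\pi}\le e$.

\begin{lemma}[Resolvents]\label{lem:res}
Let $S_0,\dots,S_k$ be a chain, $k\le m$ and $\|x\|\le1$. Define
\[
F_t(z)=z\,x^\top(z-S_t)^{-1}x,\qquad D(z)=(F_t(z)-F_{t-1}(z))_{t=1}^k.
\]
If $\theta=|\arg z|\in(\theta_0,\pi/2]$, then $\|D(z)\|_2\le e\ell\,m^{1/2-\theta/\pi}$.
\end{lemma}

\begin{proof}
By conjugation, assume $\arg z=\theta$. On the region $\theta_0\le\arg z\le\pi$ we have $|z|/|z-\lambda|\le1/\sin\theta_0\le\ell/2$ for all $\lambda\ge0$. Thus $\|D\|_\infty\le\ell$ there.

For $u>0$, the numbers $F_t(-u)=u\,x^\top(u+S_t)^{-1}x$ lie in $[0,1]$. They decrease in $t$, because inversion reverses the semidefinite order. Thus $\|D(-u)\|_1\le1$.

Let $\alpha=(\theta-\theta_0)/(\pi-\theta_0)$, and take $c\in\mathbb C^k$ with $\sum_t|c_t|^{1/(1-\alpha)}=1$. On the strip $0\le\operatorname{Re}w\le1$, the function
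\[
\Phi(w)=\sum_{t:\,c_t\ne0}D_t\big(|z|e^{i(\theta_0+(\pi-\theta_0)w)}\big)\,\frac{c_t}{|c_t|}\,|c_t|^{(1-w)/(1-\alpha)}
\]
is bounded and holomorphic. It is bounded by $\ell$ on the left edge and by $1$ on the right edge. The three-lines theorem gives $|\sum_tD_t(z)c_t|=|\Phi(\alpha)|\le\ell$. By duality, $\|D(z)\|_{1/\alpha}\le\ell$.

Finally, $(\theta-\theta_0)/\pi\le\alpha\le\frac12$. H\"older's inequality yields $\|D(z)\|_2\le\ell\,m^{1/2-\alpha}\le e\ell\,m^{1/2-\theta/\pi}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Replacing $h$ by $\zeta^{-2}h(\zeta^2\,\cdot)$ preserves $\omega$ and $M$, so assume $\zeta=1$. If $\omega\le\theta_0$, the trivial bound $2M\sqrt m\le2eM\,m^{1/2-\omega/\pi}$ suffices.

Otherwise write $g=h'$ and $A_{t,u}=S_t+uxx^\top$. For $u>0$, the kernel of $A_{t,u}$ is independent of $u$ and orthogonal to $x$. Differentiating the trace on its orthogonal complement gives
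\[
J(S_t,x)=\int_0^1x^\top g(A_{t,u})x\,du .
\]

\emph{Cutting off small and large scales.} Let $\rho=n^{-2}$ and $b=n^2$, and put
\[
\tilde g(z)=g(z)\,\frac{z}{z+\rho}\,\frac{b}{b+z}.
\]
For $0<\lambda\le n$ we have $|g(\lambda)-\tilde g(\lambda)|\le M(\frac\rho{\lambda+\rho}+\frac1n)$. Since $A_{t,u}\succeq uxx^\top$,
\[
\int_0^1\rho\,x^\top(A_{t,u}+\rho)^{-1}x\,du\le\int_0^1\frac{\rho\,du}{u+\rho}=\rho\ln(1+1/\rho)\le\frac1n .
\]
Replacing $g$ by $\tilde g$ therefore changes each influence by at most $2M/n$. It changes the $\ell_2$ norm of the increments by at most $4M\sqrt m/n\le4M$.

\emph{Cauchy's formula.} For $\theta_0<\theta<\omega$ and $A\succeq0$,
\[
x^\top\tilde g(A)x=\frac1{2\pi i}\int_{\partial\Sigma_\theta}\tilde g(z)\;z\,x^\top(z-A)^{-1}x\;\frac{dz}z .
\]
The integral converges absolutely, because $|\tilde g(z)|\le M\min(1,|z|/\rho)\min(1,b/|z|)$. The same bound shows that $\int|\tilde g(z)|\,|dz|/|z|\le M(2+4\ln n)$ on each of the two rays.

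Apply Lemma~\ref{lem:res} to the chain $(A_{t,u})_t$, integrate over $z$ and $u$, and let $\theta\to\omega$. The $\ell_2$ norm of the increments of $J(S_t,x)$ is then at most
\[
\frac e\pi M(2+4\ln n)\,\ell\,m^{1/2-\omega/\pi}+4M\le4M(1+\ln n)\,\ell\,m^{1/2-\omega/\pi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Replace one vector $x$ of a stream by zero, and let $S_j^-$ be the resulting matrices. The change in $f_j$ is zero before $x$ arrives and $J(S_j^-,x)$ afterwards.

The intervals on one level of the tree are consecutive. The changes in their values consist of zeros, at most one jump of size at most $M\zeta^2$, and increments of the influence along a subchain. By Lemma~\ref{lem:var}, these changes have $\ell_2$ norm at most $V$.

Replacing $x$ by another vector thus changes the $L$ levels together by at most $2V\sqrt L$. Privacy follows from the Gaussian mechanism. Each output equals $f_j$ plus at most $L$ independent centered noise terms, which gives the error bound.
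\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We need three lemmas. The first turns oscillation of the influence into error.

\begin{lemma}[Reconstruction]\label{lem:rec}
Let $k\ge2$ be even, let $S_1,\dots,S_k$ be a chain in dimension $r$ with $\|S_k\|\le b$, where $b>0$, and let $\|x\|\le\zeta$. There is $c>0$, depending only on $\epsilon$ and $\delta$, such that
\[
\zeta^2\,\Err_\zeta\big(k,\;k^2r\lceil b/\zeta^2\rceil\big)\ge\frac{c}{\sqrt k\,\log_2k}\,\Big|\sum_{t=1}^k(-1)^tJ(S_t,x)\Big|.
\]
\end{lemma}

\begin{proof}
Let $A$ be the absolute value on the right, and assume $A>0$. Put $\Delta_l=J(S_{2l},x)-J(S_{2l-1},x)$ for $l\le k/2$, so that $\sum_l|\Delta_l|\ge A$. Sort the $|\Delta_l|$ decreasingly and group their ranks dyadically. This gives a power of two $N\le k/2$ and a set $\Lambda$ of $N$ indices with
\[
|\Delta_l|\ge\Delta:=\frac A{N\log_2k}\qquad(l\in\Lambda).
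\]
Let $H$ be an $N\times N$ Hadamard matrix with rows indexed by $\Lambda$.

\emph{The stream.} Use $2N$ orthogonal copies of $\R^r$, indexed by $(i,\varsigma)\in[N]\times\{\pm1\}$. For a secret $\beta\in\{\pm1\}^N$, the $i$-th vector of the stream is the copy of $x$ in block $(i,\beta_i)$.

All later vectors are independent of $\beta$. There is one release for each $l\in\Lambda$, in increasing order. By that release, the later vectors have contributed $S_{2l}$ to block $(i,\varsigma)$ if $\varsigma H_{li}=1$, and $S_{2l-1}$ otherwise. Each required increment is positive semidefinite of norm at most $b$. It is therefore a sum of at most $r\lceil b/\zeta^2\rceil$ outer products of vectors of norm at most $\zeta$. The length of the stream is at most $N+2N^2r\lceil b/\zeta^2\rceil\le k^2r\lceil b/\zeta^2\rceil$.

The statistic is additive over blocks. Its value at release $l$ is thus
\[
f_l=c_l+\tfrac12\Delta_l(H\beta)_l,
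\]
where $c_l$ does not depend on $\beta$.

\emph{The attack.} Take a private mechanism with error $E$, and let $\beta$ be uniformly random. Set $\widehat u_l=2(\widehat f_l-c_l)/\Delta_l$ and $\widehat\beta=H^\top\widehat u/N$. Then
\[
\E\|\widehat\beta-\beta\|^2=\frac1N\,\E\|\widehat u-H\beta\|^2\le\frac{4E^2}{\Delta^2}.
\]
Changing $\beta_i$ changes one vector. By privacy, the sign of $\widehat\beta_i$ differs from $\beta_i$ with probability at least $(1-\delta)/(1+e^\epsilon)$. The left side is therefore at least $N(1-\delta)/(1+e^\epsilon)$. Hence $E\ge c\sqrt N\Delta\ge cA/(\sqrt k\log_2k)$.
\end{proof}

On complex $L^2(\R)$, let $Q$ be multiplication by the variable $q$, and let $P=-i\,d/dq$. For a bounded function $G$, the operator $G(P)$ is the Fourier multiplier with symbol $G$. For $R\ge0$, define
\[
B_R(G)=\mathbf 1_{Q>R}\;G(P)\;\mathbf 1_{Q<-R}.
\]

\begin{lemma}[Oscillating chains]\label{lem:osc}
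Let $\varphi:[-1,1]\to\R$ be Lipschitz, and put $G(p)=\varphi(\tanh(\pi p/2))$. Let $k$ be even with $2\le k\le e^{2R}/(8\pi)$. There are real symmetric matrices $-I\preceq T_1\preceq\dots\preceq T_k\preceq I$ of dimension at most $4k^2$, and a unit vector $w$, such that
\[
\Big|\sum_{t=1}^k(-1)^tw^\top\varphi(T_t)w\Big|\ge\frac k2\|B_R(G)\|-C\Lip(\varphi),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
\emph{An increasing family.} Let
\[
T=\tanh(\pi P/2),\qquad W_\tau=e^{i\tau\tanh Q},\qquad T(\tau)=W_\tau^*TW_\tau.
\]
Since $\int_\R\frac{\sin pq}{\sinh q}\,dq=\pi\tanh(\pi p/2)$, the operator $T$ is principal-value convolution with $i/(\pi\sinh q)$. Consequently $i[T,\tanh Q]$ has the kernel
\[
\frac{\tanh q-\tanh q'}{\pi\sinh(q-q')}=\frac1{\pi\cosh q\,\cosh q'},
\]
which is positive semidefinite. This is the rank-one commutator of~\cite{Kato}. The derivative of $T(\tau)$ is $W_\tau^*\,i[T,\tanh Q]\,W_\tau$, so $T(\tau)$ increases with $\tau$. Also $\varphi(T(\tau))=W_\tau^*G(P)W_\tau$.

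\emph{Oscillation.} Write $B=B_R(G)$. Choose unit vectors $x$ and $y$, supported on $q<-R$ and $q>R$ respectively, such that $\langle y,Bx\rangle$ is real and at least $\frac34\|B\|$. Put $x_\tau=e^{i\tau}W_\tau x$ and $y_\tau=e^{-i\tau}W_\tau y$. These vectors have the same supports as $x$ and $y$. Because $1-\tanh R\le2e^{-2R}$, for $0\le\tau\le\pi k/2$ we have
\[
\|x_\tau-x\|,\ \|y_\tau-y\|\le2\tau e^{-2R}\le\tfrac18 .
\]
Set $\tau=\pi t/2$ and $A_t=T(\pi t/2)$, for $1\le t\le k$. Then
\[
(-1)^t\operatorname{Re}\langle y,\varphi(A_t)x\rangle=\operatorname{Re}\langle y_\tau,Bx_\tau\rangle\ge\tfrac12\|B\|.
\]
The vectors $w_\pm=(x\pm y)/\sqrt2$ have unit norm. The values of the quadratic form of $\varphi(A_t)$ at $w_+$ and $w_-$ differ by $2\operatorname{Re}\langle y,\varphi(A_t)x\rangle$. One of the two vectors, say $w$, therefore satisfies
\[
\Big|\sum_{t=1}^k(-1)^t\langle w,\varphi(A_t)w\rangle\Big|\ge\frac k2\|B\|.
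\]

\emph{Finite dimension.} Let $T_t$ be the compression of $A_t$ to
\[
\mathcal K=\operatorname{span}\{A_t^jw:\ 1\le t\le k,\ 0\le j\le k\}.
\]
Compression preserves the order and the bounds $\pm I$. Moreover, $T_t^jw=A_t^jw$ for $j\le k$. By Jackson's theorem, $\varphi$ is uniformly within $O(\Lip(\varphi)/k)$ of a polynomial of degree $k$. Replacing $A_t$ by $T_t$ thus changes the alternating sum by $O(\Lip(\varphi))$.

Finally, regard $\mathcal K$ as a real space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Its dimension is at most $2k(k+1)\le4k^2$.
\end{proof}

\begin{lemma}[Decay implies analyticity]\label{lem:strip}
Let $G$ be real, continuous and bounded by $1$. Suppose that $\|B_R(G)\|\le C_0e^{-2\kappa R}$ for all $R\ge0$. For every $0<\kappa'<\kappa$, the function $G$ extends holomorphically to $|\operatorname{Im}p|<\kappa'$, with a bound depending only on $C_0,\kappa,\kappa'$.
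\end{lemma}

\begin{proof}
For $j\in\mathbb Z$, put
\[
\psi_j(p)=\frac{e^{-ijp}}{2\pi}\Big(\frac{\sin(p/2)}{p/2}\Big)^2,\qquad G_j=G*\psi_j.
\]
For $j\ge1$ let $R=(j-1)/2$. Take the unit vectors $y=e^{ip_0q}\mathbf 1_{[R,R+1]}$ and $x=e^{ip_0q}\mathbf 1_{[-R-1,-R]}$. Plancherel's theorem gives $\langle y,G(P)x\rangle=G_j(p_0)$, with the inner product antilinear in its first argument. Hence $\|G_j\|_\infty\le C_0e^{-\kappa(j-1)}$. Also $G_{-j}=\overline{G_j}$ and $\|G_0\|_\infty\le1$.

The Fourier transforms of the $\psi_j$ are the hat functions centered at the integers, which sum to one. So the uniformly convergent series $\sum_jG_j$ has the same integral as $G$ against every Schwartz function with compactly supported Fourier transform. It follows that $G=\sum_jG_j$.

A bounded function with Fourier support in $[-\sigma,\sigma]$ extends to an entire function, whose modulus at $p+iv$ is at most $e^{\sigma|v|}$ times its supremum on $\R$~\cite[Chapter 6]{Boas}. Apply this to $G_j$ with $\sigma=|j|+1$. The series then converges geometrically on $|\operatorname{Im}p|\le\kappa'$.
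\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Multiplying $h$ by a constant, assume $\Lip(h)\le1$. Write $g=h'$. We may assume $\kappa_0=\frac12-\gamma-5\eta>0$. Fix numbers
\[
0<\theta/\pi<\kappa'<\kappa<\kappa_0
\]
and a large integer $K$, to be specified in Step 3. Constants may depend on these choices, on $\epsilon,\delta$, and on the assumed error bound. They do not depend on the scale $a$ below, nor on $R$ or $k$.

\paragraph{Step 1. Smoothing.}
On $[0,1]$ let $\chi_0(u)=1$ and $\chi_1(u)=1-u$. For $i=0,1$ define
\[
h_i(\lambda)=\int_0^1e^{-u}h(e^u\lambda)\chi_i(u)\,du,\qquad
g_i(\lambda)=h_i'(\lambda)=\int_0^1g(e^u\lambda)\chi_i(u)\,du .
\]
The $g_i$ are locally Lipschitz on $(0,\infty)$. Differentiating in $\ln\lambda$ gives, almost everywhere,
\begin{equation}\label{eq:unsmooth}
\lambda g_0'(\lambda)=g(e\lambda)-g(\lambda),\qquad\lambda g_1'(\lambda)=g_0(\lambda)-g(\lambda).
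\end{equation}
In particular, $|g_i|\le1$, and $g_i$ is $(2/a)$-Lipschitz on $[a,\infty)$.

\paragraph{Step 2. Decay at every scale.}
Fix $i$ and $a>0$. Let
\[
\lambda(v)=a+a(K-1)\frac{1+v}2,\qquad\varphi=g_i\circ\lambda,\qquad G(p)=\varphi(\tanh(\pi p/2)).
\]
Then $\Lip(\varphi)\le K$ on $[-1,1]$. For $R$ with $e^{2R}\ge16\pi$, let $k$ be the largest even integer at most $e^{2R}/(8\pi)$. Lemma~\ref{lem:osc} gives a chain $S_t=\lambda(T_t)$ with spectrum in $[a,Ka]$, and a unit vector $w$, such that
\begin{equation}\label{eq:lin}
\Big|\sum_t(-1)^tw^\top g_i(S_t)w\Big|\ge\frac k2\|B_R(G)\|-C .
\end{equation}

Put $s=a/k$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Therefore
\[
\frac{\tr h_i(S_t+sww^\top)-\tr h_i(S_t)}s=\frac1s\int_0^sw^\top g_i(S_t+vww^\top)w\,dv
\]
is within $1/k$ of $w^\top g_i(S_t)w$. By the definition of $h_i$, the left side also equals
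\[
\int_0^1\frac{J(e^uS_t,\sqrt{e^us}\,w)}{e^us}\,\chi_i(u)\,du .
\]
Since $0\le\chi_i\le1$, there is $u\in[0,1]$ such that, with $\zeta^2=e^us$,
\[
\frac1{\zeta^2}\Big|\sum_t(-1)^tJ(e^uS_t,\zeta w)\Big|\ge\frac k2\|B_R(G)\|-C .
\]

Apply Lemma~\ref{lem:rec} with $r\le4k^2$ and $b/\zeta^2=Kk$. This yields
\[
\|B_R(G)\|\le\frac{C\log k}{\sqrt k}\,\Err(k,4Kk^5)+\frac Ck\le Ck^{-\kappa}\le Ce^{-2\kappa R}.
\]
For the remaining small $R$, the last bound follows from $\|B_R(G)\|\le1$. By Lemma~\ref{lem:strip}, $G$ extends holomorphically to $|\operatorname{Im}p|<\kappa'$, with a bound independent of $a$.

\paragraph{Step 3. From strips to a sector.}
On $\Omega=\{z\in\Sigma_\theta:\frac12<|z|<2\}$, define
\[
p(z)=\frac1\pi\log\frac{\sqrt Kz-1}{K-\sqrt Kz}
=\frac1\pi\log\Big(\frac z{\sqrt K}\cdot\frac{1-1/(\sqrt Kz)}{1-z/\sqrt K}\Big).
\]
As $K\to\infty$, $\operatorname{Im}p(z)$ tends to $\arg(z)/\pi$ uniformly on $\Omega$. We choose $K$, depending only on $\theta$ and $\kappa'$, so that $p$ is holomorphic on $\Omega$ and $|\operatorname{Im}p|<\kappa'$ there. For real $z\in\Omega$, direct substitution gives $G(p(z))=g_i(a\sqrt Kz)$.

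Thus $g_i$ extends holomorphically to each set $a\sqrt K\,\Omega$, with one bound for all $a$. Any nonempty intersection of two such sets is connected and contains a real interval, so the extensions agree. The sets cover $\Sigma_\theta$. Hence $g_0$ and $g_1$ are bounded and holomorphic on $\Sigma_\theta$.

By Cauchy's estimate, $zg_1'(z)$ is bounded on every smaller sector. By~\eqref{eq:unsmooth}, $g=g_0-zg_1'$ almost everywhere on the positive axis. Therefore $\omega(h)\ge\theta$, and we let $\theta\to\pi\kappa_0$. Lemma~\ref{lem:rec} did not use that the mechanism answers online, which proves the last assertion of the theorem.
\end{proof}

\section{Technical Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
We repeat Steps 2 and 3 with $g$ in place of $g_i$, now allowing constants to depend on $h$, $a$ and $\zeta$. Since $g$ is holomorphic near $[a,Ka]$, inequality~\eqref{eq:lin} holds for $g$. Put
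\[
\Psi(s)=\frac1k\sum_t(-1)^tJ(S_t,\sqrt s\,w),\qquad
\Psi'(s)=\frac1k\sum_t(-1)^tw^\top g(S_t+sww^\top)w .
\]
Use Cauchy's formula for $g$ on a fixed contour around $[a,Ka]$. It shows that $\Psi$ extends to a bounded holomorphic function on a disc $|s|\le2s_0$, where the bound and $s_0\in(0,\zeta^2]$ are independent of $k$.

The Taylor polynomial of $\Psi$ of degree $D=\lceil\log_2k\rceil$ is within $C/k$ of $\Psi$ on $[0,s_0]$. Markov's inequality for polynomials then gives
\[
|\Psi'(0)|\le\frac{2D^2}{s_0}\Big(\max_{[0,s_0]}|\Psi|+\frac Ck\Big).
\]
Apply Lemma~\ref{lem:rec} to $x=\sqrt s\,w$ at a maximizing $s$. Together with~\eqref{eq:lin}, this gives
\[
\|B_R(G)\|\le\frac{C\log^3k}{\sqrt k}\,\Err_\zeta(k,Ck^4)+\frac{C\log^2k}k\le Ce^{-2\kappa R}.
\]
Lemma~\ref{lem:strip} and the gluing in Step 3 provide the holomorphic extension.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pp}]
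Let the stream consist of the columns of $\zeta O$, where $O$ is a uniformly random $d\times n$ matrix with orthonormal columns. After whitening the noise, the output of JME is a function of $\mu(O)+Z$, where $Z$ is standard Gaussian and $\mu(O)$ is linear in the $x_i$ and $x_ix_i^\top$. The zero stream gives $Z$ alone.

Let $O'$ be an independent copy of $O$. For $d\ge2$, the inner product $\langle\mu(O),\mu(O')\rangle$ is a fixed polynomial, without constant term, in the entries of $O^\top O'$. These entries are bounded and tend to zero in probability as $d\to\infty$. The $\chi^2$ divergence of $\mu(O)+Z$ from $Z$ equals $\E e^{\langle\mu(O),\mu(O')\rangle}-1$, so it tends to zero.

The two output distributions thus have total variation distance $o(1)$, while the true values are $nh(\zeta^2)$ and $0$. Under one of them, the mean squared error is at least $(1-o(1))\,n^2h(\zeta^2)^2/4$.
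\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matrix}]
Along a chain, put $Y_t=(S_t+u)^{-1}$ and $Y_t'=(S_t+xx^\top+u)^{-1}$. The resolvent identity gives $Y_t'-Y_t=-(Y_tx)(Y_t'x)^\top$.

We have $\|Y_tx\|\le\zeta/u$ and $0\preceq Y_{t-1}-Y_t\preceq I/u$. Hence
\[
\sum_t\|(Y_{t-1}-Y_t)x\|^2\le\frac1u\sum_tx^\top(Y_{t-1}-Y_t)x\le\frac{\zeta^2}{u^2}.
\]
The same bounds hold for $Y_t'$. So $\|Y_t'-Y_t\|_{\mathrm F}\le\zeta^2/u^2$, and the Frobenius norms of its increments have $\ell_2$ norm at most $2\zeta^2/u^2$.

Integrate against $\mu$, using $\int u^{-2}d\mu(u)=|\phi'(0)|$. Removing one vector changes each level of the tree by at most $3|\phi'(0)|\zeta^2$. The proof of Theorem~\ref{thm:upper} now applies.
\end{proof}

\end{document}
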